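# Weight-Preserving Tempering Without Knowing the Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising a multimodal density in $d$ dimensions to a power can change the weights of its modes by factors exponential in $d$. Existing weight-preserving corrections must be told where the modes are. We give a correction that uses only values of the target: it lowers the dimension in proportion to the inverse temperature. For every mixture of $K$ i.i.d. products, whatever their marginals, each mode keeps at least a fraction $K^{-2}$ of its weight at every level. Given a one-dimensional proposal that dominates the marginals, the resulting simulated tempering chain has relaxation time $O(K^2d^2)$. Nothing is assumed about separation, mixing within modes, or mixing at the hottest level. The result extends to continuous mixtures, dependent stationary components, non-identical coordinates and bounded perturbations. We also prove that tempering the dimension has polynomial relaxation time for every mean-field model with a bounded interaction of fixed order, at every fixed temperature, including first-order phase transitions.

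**Keywords:** Simulated Tempering · MCMC · Multimodality · Spectral Gap · Mean-Field Models

## 1 Introduction

Simulated tempering (Marinari and Parisi 1992) samples a multimodal density $\pi$ by moving along a ladder of flatter densities, usually the powers $\pi^\beta$. When the modes have different shapes, a mode that matters at $\beta=1$ can be exponentially light elsewhere on the ladder. The algorithm is then exponentially slow.

Tawn, Roberts and Rosenthal (2020), henceforth TRR, proposed to repair the ladder so that each mode keeps its weight. They first considered a pointwise formula involving only $\pi$ and its derivatives, but found that it is not integrable. Their Hessian adjusted tempering therefore takes the mode points and Hessians as input. Their complexity analysis concerns mixtures of i.i.d. products,

$$\pi(x)=\sum_{j=1}^K w_j\prod_{i=1}^d f_j(x_i),\tag{1}$$

and makes three assumptions. A weight-preserving ladder must already be available for the given $f_j$. The chain must mix instantly within each mode. Finally, it must redraw the mode with the correct probabilities at the hottest level.

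In this paper we remove all three assumptions, and with them the need to know the modes. Power tempering distorts weights because it multiplies the energy of a mode by $\beta$ while leaving it $d$ coordinates' worth of entropy. We scale both, by keeping only $\beta d$ free coordinates at inverse temperature $\beta$ and filling the remaining positions with copies of them. This leads to the following results.

1. An explicit formula in the values of $\pi$ preserves every weight in (1) to within a factor $K^2$ from below, for arbitrary unknown $f_j$. Similar bounds hold for mixtures of dependent stationary sequences and of products with gradually varying marginals (Theorems 1 and 2).
2. The resulting Metropolis chain has relaxation time of order $d^2$ on (1). It yields a sampler whose cost is polynomial in $d$, $K$ and $\log(1/\varepsilon)$ (Theorem 3 and Corollary 1).
3. The same idea gives polynomial relaxation time for all exchangeable mean-field models with bounded interactions, with no mixture structure assumed (Theorem 4).

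Some relation between the coordinates is unavoidable. For general mixtures of two products, every algorithm with the same access to the target needs exponentially many evaluations (Proposition 1).

Section 2 reviews earlier work. Section 3 constructs the ladder and the algorithm, and Section 4 gives examples. Section 5 contains the complexity results, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Tempering Algorithms

### 2.1 Torpid Mixing of Power Tempering

Consider two well-separated Gaussian modes with covariances $I$ and $\sigma^2I$. Under $\pi^\beta$ their weight ratio acquires a factor of about $\sigma^{d(1-\beta)}$. Woodard, Schmidler and Huber (2009) showed that distortion of this kind makes simulated and parallel tempering torpid for every choice of temperatures.

Mean-field models show the same phenomenon. Parallel tempering is rapid for the symmetric Curie–Weiss model (Madras and Zheng 2003). In contrast, simulated tempering is torpid for the three-state mean-field Potts model, whose phase transition is of first order (Bhatnagar and Randall 2016).

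### 2.2 Existing Remedies

Hessian adjusted tempering and the annealed leap-point sampler (Tawn, Moores and Roberts 2021) use the location and scale of every mode. Lee and Santana-Gijzen (2025) prove polynomial bounds without Hessians, given a suitable point in each mode. Park (2026) reweights separate regions of the state space. Convolution with Gaussian noise preserves weights exactly (see Chen, Liu and Yang 2026), but the convolved densities are not generally available in closed form.

With no information about the modes, Ge, Lee and Risteski (2018) obtain polynomial bounds for translates of a single strongly log-concave density. They also prove an exponential query lower bound for bounded perturbations of a mixture of two Gaussians with unequal variances. Our results allow such perturbations, and components of unrelated shapes, by exploiting a relation between the coordinates instead.

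For mean-field models, Bhatnagar and Randall (2016) correct the ladder using the explicit entropy of the order parameter. Koehler, Lee and Risteski (2022) sample approximately low-rank Ising models using a grid on the outlying eigenspace. The chain in Section 5.3 uses no order parameter or decomposition.

### 2.3 Ladders of Varying Dimension

Chains that move between spaces of different dimension were proposed by Liu and Sabatti (1999) and Liang (2003). Jain, Koehler and Mossel (2018) use rescaled subsystems to approximate free energies.

Our chain appends or deletes one coordinate at a time, like those of Berretti and Sokal (1985) and Sinclair and Jerrum (1989). Lemma 1 below is the standard path argument for such chains; see also Sokal and Thomas (1989). Our contribution is to construct ladders satisfying its hypothesis for multimodal targets whose modes are unknown.

## 3 Tempering the Dimension

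Let $(\mathcal X,q)$ be a probability space from which we can draw, and let $d\ge2$. All densities and integrals on $\mathcal X^m$ are taken with respect to $q^{\otimes m}$. We call elements of $\mathcal X^m$ *strings*, write $yy'$ for concatenation, and write $\emptyset$ for the empty string. The target is $\pi\propto\gamma$ on $\mathcal X^d$, and our only access to it is evaluation of $\gamma$.

### 3.1 Mixtures of I.I.D. Products

Take $\pi$ as in (1) and put $g_j(y)=\prod_i f_j(y_i)$. Suppose that $m$ divides $d$, and let $\beta=m/d$. Repeating $y\in\mathcal X^m$ exactly $1/\beta$ times gives

$$\pi(yy\cdots y)^\beta=\Big(\sum_j w_j\,g_j(y)^{1/\beta}\Big)^\beta .$$

This lies between $\sum_j w_jg_j(y)$ and $\sum_j w_j^\beta g_j(y)$. Every component thus keeps its coefficient, while the total mass is at most $K$. The shapes of the $f_j$ play no role.

Two difficulties remain. A usable ladder needs every $m$, and when $m\nmid d$ the coordinates are copied unequal numbers of times. The levels must also fit together so that no string is a trap. We deal with the first by averaging over cyclic shifts, and with the second by minimising over ways of cutting a string into blocks.

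### 3.2 The Replication Ladder

For $y\in\mathcal X^m$ with $1\le m\le d$, let $y^{[s]}=(y_{s+1},\dots,y_{s+d})\in\mathcal X^d$, with indices read modulo $m$.

**Definition 1 (Replication Ladder).** The *score* of $y\in\mathcal X^m$ is

$$c(y)=\prod_{s=0}^{m-1}\gamma\big(y^{[s]}\big)^{1/d}.\tag{2}$$

Given $\Gamma\ge1$, set $\bar c(\emptyset)=1$ and

$$\bar c(x_{1:m})=\min_{0\le k<m}\ \Gamma\,\bar c(x_{1:k})\,c(x_{k+1:m}).\tag{3}$$

The ladder consists of the functions $\gamma_m=\bar c$ on $\mathcal X^m$ for $0\le m<d$, together with $\gamma_d=\gamma$.

Equivalently, $\bar c(x)$ is the minimum of $\prod_i\Gamma c(y_i)$ over all ways of cutting $x$ into consecutive blocks $y_i$. For the target (1) we take $\Gamma=1$.

**Assumption A.** There are stationary sequences indexed by $\theta$, a probability measure $\rho(d\theta)$, and constants $B,C,K,\Delta\ge1$ with the following properties. Here $g_\theta(y)$ is the joint density of consecutive terms of sequence $\theta$, and $g_\theta(\emptyset)=1$.

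- **(A1)** For some unknown $Z>0$ we have $Z\pi^\circ\le\gamma\le\Delta Z\pi^\circ$ on $\mathcal X^d$, where $\pi^\circ=\int g_\theta\,\rho(d\theta)$.
- **(A2)** $C^{-1}g_\theta(y)g_\theta(y')\le g_\theta(yy')\le C\,g_\theta(y)g_\theta(y')$ for all $\theta$ and all strings $y,y'$.
- **(A3)** $\sup_\theta g_\theta$ is measurable, and its integral over $\mathcal X^m$ is at most $K$ for every $m\le d$.
- **(A4)** $g_\theta(a)\le B$ for all $\theta$ and all $a\in\mathcal X$.

I.i.d. components have $C=1$, and (A3) holds for any mixture of $K$ components. In general, the integral in (A3) is the Shtarkov sum of universal coding (Shtarkov 1987). Condition (A4) involves only one-dimensional marginals.

Multiplying $\gamma$ by $Z$ multiplies $\gamma_m$ by $Z^{m/d}$, so it suffices to describe the ladder when $Z=1$.

**Theorem 1 (Weight Preservation).** *Suppose that Assumption A holds with $Z=1$, and take $\Gamma=C^3$. Put $M=\Delta^2C^5K^2$ and $b=\Delta^2C^4B$. Then for $0\le k<m\le d$:*

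*(a) $\gamma_m\ge\pi^\circ_m$ everywhere, where $\pi^\circ_m$ is the marginal density of the first $m$ coordinates under $\pi^\circ$;*

*(b) $\int\gamma_m(yy')\,dy'\le M\gamma_k(y)$ for every $y\in\mathcal X^k$;*

*(c) $\gamma_m(ya)\le b\,\gamma_{m-1}(y)$ for every $y\in\mathcal X^{m-1}$ and $a\in\mathcal X$.*

**Remark 1.** Parts (a) and (b) give $1\le\int\gamma_m\le M$. For the target (1), the normalised density at level $m$ is therefore at least $\sum_j(w_j/K^2)\,g_j$. This is the sense in which weights are preserved. They need not be exactly constant, but none falls by more than a factor independent of $d$ and of the $f_j$. The ladder also needs only one tuning constant, to compensate for $Z$, instead of one for each level.

**Remark 2.** Part (a) bounds a marginal by a root of the density of a repeated configuration. It is a relative of the chessboard estimate of Fröhlich, Israel, Lieb and Simon (1978).

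### 3.3 Non-Identical Coordinates

Exact symmetry between the coordinates is not needed.

**Assumption A′.** Condition (A1) holds with $\pi^\circ(x)=\sum_{j=1}^Kw_j\prod_{i=1}^df_{j,i}(x_i)$, where the densities satisfy $0<f_{j,i}\le B$ and

$$\sum_{i=1}^{d-1}\ \sup_{a\in\mathcal X}\big|\log f_{j,i+1}(a)-\log f_{j,i}(a)\big|\le V\qquad\text{for each }j.$$

Each component may thus have its own unknown trends and change points. We make two changes to Definition 1.

First, the sites $1,\dots,d$ are added in an *interleaved order*. Split them into the first $\lceil d/2\rceil$ and the rest, order each half recursively, and alternate between the two lists, starting with the first.

Second, a block is stretched instead of repeated. Suppose it assigns values $y_1,\dots,y_m$ to sites $i_1<\dots<i_m$. In (2), let $y^{[s]}$ now be the string whose $n$th entry is $y_{k(n,s)}$, where

$$k(n,s)=1+\big\lfloor\big((n-1)m+s\big)/d\big\rfloor .$$

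**Theorem 2.** *Suppose that Assumption A′ holds with $Z=1$, and take $\Gamma=e^{V\lceil\log_2d\rceil}$. With coordinates listed in the interleaved order, the modified ladder satisfies (a)–(c) of Theorem 1 with $M=\Delta^2\Gamma K^2$ and $b=\Delta^2\Gamma B$.*

### 3.4 The Algorithm

**Definition 2 (Dimension Tempering).** Fix $\lambda>0$. From a string $x$ of length $m$, do one of the following.

- With probability $1/4$, if $m<d$, draw $a\sim q$ and move to $xa$ with probability $\min\{1,\ \lambda\gamma_{m+1}(xa)/\gamma_m(x)\}$.
- With probability $1/4$, if $m>0$, move to $x_{1:m-1}$ with probability $\min\{1,\ \gamma_{m-1}(x_{1:m-1})/(\lambda\gamma_m(x))\}$.
- Otherwise stay at $x$.

This chain is reversible for the probability measure $\nu$ whose density on $\mathcal X^m$ is proportional to $\lambda^m\gamma_m$. Conditional on $m=d$, the measure $\nu$ is exactly $\pi$. The hottest level is the single point $\emptyset$, and no moves within a level are needed. If the values of $\bar c$ on prefixes are stored, one step takes at most $d^2$ evaluations of $\gamma$.

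## 4 Examples

**Modes of different shapes.** Both simulation targets of TRR have the form (1). The first is a mixture of $N(-10\cdot\mathbf 1,9I)$ and $N(10\cdot\mathbf 1,I)$. For $\tau>\sigma$, the largest ratio of the $N(\mu,\sigma^2)$ density to the $N(\mu_0,\tau^2)$ density is

$$\frac\tau\sigma\exp\Big\{\frac{(\mu-\mu_0)^2}{2(\tau^2-\sigma^2)}\Big\}.\tag{4}$$

The crude choice $q=N(0,15^2)$ therefore gives $B=19$ and $K=2$ in every dimension.

**Arbitrarily many modes.** Let $\pi=\int N(\mu\mathbf 1,\sigma^2I)\,\rho(d\mu,d\sigma)$, where $\rho$ is any law on a fixed compact subset of $\mathbb R\times(0,\infty)$. Take a grid of mesh $1/d$ for $(\mu_0,\tau^2)$. By (4), each marginal is at most $1+O(1/d)$ times one of these $O(d^2)$ Gaussian densities. Hence $K=O(d^2)$, however many modes $\pi$ has.

**Dependent coordinates.** Consider a stationary hidden Markov model with transition matrix $P$ and stationary law $\varpi$, such that $C^{-1}\le P(u,v)/\varpi(v)\le C$. Summing over the hidden states on either side of a cut gives (A2), for arbitrary emission densities. Theorem 1 thus covers mixtures of such models.

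## 5 Spectral Gap and Computational Complexity

### 5.1 Main Result

Write $\mathrm{Gap}$ for the spectral gap in $L^2(\nu)$. Its reciprocal is the relaxation time.

**Theorem 3.** *Suppose that Assumption A or A′ holds, with $M$ and $b$ as in Theorem 1 or Theorem 2 respectively. Put $z=\lambda Z^{1/d}$. If $z\le e^{1/d}$, then dimension tempering satisfies*

$$\mathrm{Gap}\ \ge\ \frac1{30\,b\,M\,d^2}.$$

*If $z=1$, then also $\mathrm{Gap}\le3M/d^2$, and every level has probability at least $1/((d+1)M)$.*

For the target (1), the relaxation time is therefore at most $30BK^2d^2$. This does not depend on the smallest weight, and the $f_j$ need not be smooth, unimodal or separated.

The bound counts implementable moves, each changing one coordinate. The $O(d\log^2d)$ bound of TRR counts idealised moves, each including an exact draw of all $d$ coordinates within a mode.

### 5.2 Complexity Order

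A one-dimensional scan removes the need to know $Z$.

**Corollary 1.** *Under Assumption A or A′, suppose that upper bounds on $B,K,\Delta$ and on $C$ or $V$ are given. For $0<\varepsilon\le1/2$, one can produce a draw within total variation distance $\varepsilon$ of $\pi$ using*

$$O\big(bM^2d^6\log^3(bMd/\varepsilon)\big)$$

*evaluations of $\gamma$ and draws from $q$.*

We have not optimised these exponents. The next result shows that neither the exponential dependence on $V$ nor the polynomial dependence on $K$ can be removed. It uses a hidden-mode argument of the kind given by Ge, Lee and Risteski (2018).

**Proposition 1.** *Consider algorithms that evaluate $\gamma$ at $N$ adaptively chosen points and output a draw within total variation distance $1/4$ of $\pi$.*

*(a) Let $d\ge70$ and let $n$ divide $d$. If such an algorithm works for all targets satisfying Assumption A′ with $K=\Delta=2$, $B=3/2$ and $V=n\log3$, then $N+1\ge e^{n/30}/5$.*

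*(b) Fix $Q\ge2$. There is a class of targets satisfying Assumption A with $C=1$, $\Delta=2$, $B=Q$ and $K=\Theta(d^{(Q-1)/2})$ on which every such algorithm needs $N\ge K^{1-o(1)}$ as $d\to\infty$.*

### 5.3 Beyond Mixtures: Mean-Field Models

Let $L_x$ be the empirical measure of a string $x$. Fix $p\ge2$, and let $\varphi$ be a symmetric measurable map from $\mathcal X^p$ to the unit ball of a separable Hilbert space. Let $G$ be a real function on that ball with $G(0)=0$, whose gradient is bounded by $\kappa$ and is $\kappa$-Lipschitz. Define

$$\Phi(\mu)=G\Big(\int\varphi\,d\mu^{\otimes p}\Big),\qquad H(x)=m\,\Phi(L_x)\ \ (x\in\mathcal X^m),\qquad H(\emptyset)=0.$$

The target is $\pi\propto e^H$ on $\mathcal X^d$. Linear $G$ gives every bounded measurable $p$-body interaction, whether attractive, repulsive or mixed, at any fixed temperature. Nonlinear $G$ gives, for example, Gibbs posteriors for mean-field neural networks with bounded units and a smooth non-convex loss.

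When $m\mid d$, the score (2) equals $e^{H}$. Since $H$ is now available for every $m$, we simply take $\gamma_m=e^H$ on $\mathcal X^m$. We run Definition 2 on unordered collections of particles, so that a deletion removes a uniformly chosen particle. Put

$$\Phi^*=\sup_\mu\{\Phi(\mu)-\mathrm{KL}(\mu\|q)\},\qquad \zeta_m=e^{-m\Phi^*}\int_{\mathcal X^m}e^H,\qquad \zeta=\max_{0\le m\le d}\zeta_m .$$

**Theorem 4.** *There is a constant $A$, depending only on $p$ and $\kappa$, such that the following hold.*

*(a) $A^{-1}\le\zeta_m\le Am^A$ for all $m\ge1$.*

*(b) If $\lambda\le e^{-\Phi^*+1/d}$, then*

$$\mathrm{Gap}\ \ge\ \frac{1}{A\,\zeta\,d^2\,e^{A\sqrt{\log d}}}.$$

*The factor $e^{A\sqrt{\log d}}$ can be omitted if $\Phi$ is convex. If $\lambda=e^{-\Phi^*}$, then also $\mathrm{Gap}\le A\zeta/d^2$.*

*(c) For $0<\varepsilon\le1/2$, a draw within total variation distance $\varepsilon$ of $\pi$ can be produced in at most $d^A\log^2(1/\varepsilon)$ steps, without knowing $\Phi^*$.*

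The model may have any number of stable or metastable phases, and they may be degenerate. The constant $A$ does not depend on $\mathcal X$, on $q$, or on any regularity of $\varphi$. Whenever the $\zeta_m$ are bounded, the relaxation time at $\lambda=e^{-\Phi^*}$ is $d^{2+o(1)}$.

For example, the ferromagnetic Potts model with $Q\ge3$ colours has $\Phi(\mu)=\frac\beta2\sum_a\mu(a)^2$, which is convex. At every $\beta$, its free energy has finitely many global minimisers, all non-degenerate (Ellis and Wang 1990). Laplace's method then shows that the $\zeta_m$ are bounded. So the relaxation time is $\Theta(d^2)$ at every temperature, including the transition point at which power tempering is exponentially slow.

## 6 Conclusion and Further Work

For the mixtures studied by TRR, and for much wider classes, weight distortion can be corrected without locating any mode. It is enough to temper the number of coordinates together with the energy. The resulting chain can be analysed with no assumption on local mixing.

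Several questions remain. The cost of (3) is high, and we have not tested the method numerically; cheaper versions of the minimum would be useful. The bounds are linear in $B$, so a very diffuse $q$ calls for a better one-dimensional proposal. There is a gap between the upper bound $d^{O(V)}$ and the lower bound $e^{\Omega(V)}$. Finally, for random fields in two or more dimensions, cutting a configuration into blocks costs a surface term, and our argument does not give polynomial bounds.

## 7 Appendix

We use the following generalisation of Hölder's inequality (Finner 1992). On a product of probability spaces, let $F_i\ge0$ depend only on the coordinates in a set $I_i$. Let $\alpha_i>0$ satisfy $\sum_{i:\,k\in I_i}\alpha_i=1$ for every coordinate $k$. Then

$$\int\prod_iF_i^{\alpha_i}\le\prod_i\Big(\int F_i\Big)^{\alpha_i}.\tag{5}$$

### 7.1 Proof of Theorem 1

**Step 1: one component.** Fix $g=g_\theta$, $y\in\mathcal X^m$ and $0\le s<m$. The periodic string $(y_{s+1},\dots,y_{s+md})$ can be cut in two ways:

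$$y^{[s]}\,y^{[s+d]}\cdots y^{[s+(m-1)d]}\ =\ y_{s+1:m}\ \underbrace{y\cdots y}_{d-1}\ y_{1:s}.$$

Apply the upper bound of (A2) on the left and the lower bound on the right. Since $g(y_{1:s})g(y_{s+1:m})\ge g(y)/C$, we get

$$C^{m-1}\prod_{i=0}^{m-1}g\big(y^{[s+id]}\big)\ge C^{-d-1}g(y)^d.$$

For each $i$, the index $s+id$ runs over all residues modulo $m$ as $s$ does. Multiplying over $s$, taking the $m$th root and using $m\le d$ gives

$$\prod_{s=0}^{m-1}g\big(y^{[s]}\big)\ge C^{-d-m}g(y)^d\ge\big(g(y)/C^2\big)^d.\tag{6}$$

**Step 2: the lower bound.** By $\gamma\ge\pi^\circ$, Hölder's inequality and (6),

$$c(y)\ge\Big(\int\prod_sg_\theta\big(y^{[s]}\big)^{1/m}\rho(d\theta)\Big)^{m/d}\ge C^{-2}\,\big\|g_\cdot(y)\big\|_{L^{d/m}(\rho)}.$$

Now cut a string $x$ of length at most $d$ into blocks $y_1,\dots,y_n$ of lengths $m_1,\dots,m_n$. Since $\sum_im_i/d\le1$ and $\rho$ is a probability measure, Hölder's inequality and (A2) give

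$$\prod_{i=1}^nC^3c(y_i)\ge C^n\int\prod_ig_\theta(y_i)\,\rho(d\theta)\ge\int g_\theta(x)\,\rho(d\theta).$$

Thus $\bar c\ge\pi_m^\circ$ on $\mathcal X^m$ for all $m\le d$. Together with $\gamma_d=\gamma\ge\pi^\circ$, this proves (a).

It also shows that $\gamma\le\Delta\pi^\circ\le\Delta\bar c$ on $\mathcal X^d$. So by (3), for all $k<m\le d$,

$$\gamma_m(yy')\le\Delta\Gamma\,\gamma_k(y)\,c(y')\qquad(y\in\mathcal X^k,\ y'\in\mathcal X^{m-k}).\tag{7}$$

**Step 3: the mass of the score.** Put $S(y)=C\sup_\theta g_\theta(y)$ for non-empty $y$. By (A2), $S(yy')\le S(y)S(y')$. Moreover $\gamma\le\Delta S$, and $S$ has integral at most $CK$ on each $\mathcal X^m$ with $m\le d$.

Let $y\in\mathcal X^m$ and write $d=rm+t$ with $0\le t<m$. Let $\sigma_sy$ be the first $m$ entries of $y^{[s]}$, and let $\omega_sy$ be its first $t$ entries. The string $y^{[s]}$ consists of $r$ copies of $\sigma_sy$ followed by $\omega_sy$. Therefore

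$$c(y)\le\Delta\prod_{s=0}^{m-1}S(\sigma_sy)^{r/d}\,S(\omega_sy)^{1/d},$$

where the last factor is absent if $t=0$.

Each coordinate of $y$ occurs in all $m$ rotations $\sigma_sy$ and in exactly $t$ of the windows $\omega_sy$. Its total exponent is therefore $(mr+t)/d=1$. By (5),

$$\int_{\mathcal X^m}c\le\Delta(CK)^{(mr+m)/d}\le\Delta C^2K^2.$$

For a single letter, $c(a)=\gamma(a\cdots a)^{1/d}\le\Delta S(a)\le\Delta CB$. Substituting these two bounds in (7) proves (b) and (c). ∎

### 7.2 Proof of Theorem 2

**Step 1: the order.** Put $\delta=\lceil\log_2d\rceil$. We claim that if $I$ consists of $m$ consecutive terms of the interleaved order, then

$$\big|\,|I\cap[1,l]|-ml/d\,\big|\le\delta\qquad(0\le l\le d).\tag{8}$$

This is clear for $d=1$. In general, $I$ meets each half in consecutive terms of that half's order. If a half has $d'$ sites, of which $m'$ lie in $I$, then $|m'-m/2|\le1/2$ and $|d'-d/2|\le1/2$. Hence $|m'-md'/d|\le1$.

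For $l$ in the first half, the error in (8) is therefore at most one more than the corresponding error within that half. For $l$ in the second half, apply the same reasoning to $I\cap(l,d]$. The claim follows by induction.

**Step 2: the lower bound.** Fix a component $g=\prod_if_i$, and a block $y$ on the sites $I=\{i_1<\dots<i_m\}$. Write $g_I(y)=\prod_kf_{i_k}(y_k)$.

The map $(n,s)\mapsto u=(n-1)m+s$ is a bijection onto $\{0,\dots,md-1\}$, so $k(n,s)$ takes each value exactly $d$ times. Thus

$$\sum_s\log g\big(y^{[s]}\big)-d\log g_I(y)=\sum_{n,s}\big(\log f_n-\log f_{i_{k(n,s)}}\big)\big(y_{k(n,s)}\big).$$

Expand each summand as a telescoping sum of increments $\log f_{l+1}-\log f_l$. Increment $l$ appears when exactly one of $n\le l$ and $i_{k(n,s)}\le l$ holds. These conditions are equivalent to $u<ml$ and $u<d\,|I\cap[1,l]|$ respectively. By (8), increment $l$ appears at most $d\delta$ times. The sum is therefore at least $-d\delta V$, which means that

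$$\prod_sg\big(y^{[s]}\big)\ge\big(g_I(y)/\Gamma\big)^d.$$

This replaces (6). The components factorise exactly over blocks, so the two applications of Hölder's inequality in Step 2 of Section 7.1 give (a) and (7).

**Step 3: the mass of the score.** Write $d=rm+t$ as before. In $y^{[s]}$, the letter $y_k$ fills either $r$ or $r+1$ positions. Let $T_s$ be the set of $k$ for which it fills $r+1$. Each $k$ fills $d$ positions in total, so it lies in exactly $t$ of the sets $T_s$.

Let $\phi_{j,s,k}$ be the geometric mean of the densities $f_{j,n}$ over the positions $n$ filled by $y_k$ in $y^{[s]}$. By Hölder's inequality its integral is at most one. Hence the functions

$$S_s(y)=\max_j\prod_{k=1}^m\phi_{j,s,k}(y_k),\qquad S_s'(y)=\max_j\prod_{k\in T_s}\phi_{j,s,k}(y_k)$$

have integrals at most $K$. They satisfy $\pi^\circ(y^{[s]})\le S_s(y)^rS'_s(y)$. Inequality (5) now gives $\int c\le\Delta K^2$, as before. Also $c(a)\le\Delta B$ for a single letter. Substitution in (7) proves (b) and (c). ∎

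### 7.3 Proof of Theorem 3

By scaling we may assume $Z=1$, so that $\lambda=z$. Put $u_m=z^m\gamma_m$ and $U=\sum_m\int u_m$. For a function $F$ on strings, write $DF(x_{1:k})=F(x_{1:k})-F(x_{1:k-1})$. The Dirichlet form of the chain is

$$\mathcal E(F)=\frac1{4U}\sum_{k=1}^d\int_{\mathcal X^k}\min\{u_k(x),u_{k-1}(x_{1:k-1})\}\,DF(x)^2\,dx.\tag{9}$$

**Lemma 1.** *Suppose that $z\le e^{1/d}$ and that $\gamma_m(ya)\le b\gamma_{m-1}(y)$ for all $m,y,a$, where $b\ge1$. Let $F\in L^2(\nu)$. Suppose there are functions $\hat\gamma_m\ge0$ such that, for all $1\le k\le m\le d$ and $y\in\mathcal X^k$,*

$$\int\gamma_m\,(F-F(\emptyset))^2\le\int\hat\gamma_m\,(F-F(\emptyset))^2,\qquad\int\hat\gamma_m(yy')\,dy'\le M\gamma_k(y).$$

*Then $\mathrm{Var}_\nu(F)\le30\,bMd^2\,\mathcal E(F)$.*

*Proof.* For $x\in\mathcal X^m$, the Cauchy–Schwarz inequality gives $(F(x)-F(\emptyset))^2\le d\sum_{k=1}^mDF(x_{1:k})^2$. Since $z^{m-k}\le e$,

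$$\mathrm{Var}_\nu(F)\le\frac dU\sum_{m=1}^d\sum_{k=1}^mz^m\int\hat\gamma_m(x)\,DF(x_{1:k})^2\,dx\le\frac{eMd^2}U\sum_{k=1}^d\int u_k\,(DF)^2.$$

The minimum in (9) is at least $u_k(x)/(eb)$. The result follows because $4e^2<30$. ∎

Taking $\hat\gamma_m=\gamma_m$ gives the lower bound in Theorem 3.

If $z=1$, then $1\le\int u_m\le M$, so each level has probability at least $1/((d+1)M)$. Let $F$ be the length of the string. Then $\mathrm{Var}_\nu(F)\ge d(d+2)/(12M)$, while $\mathcal E(F)\le1/4$. This gives the upper bound. ∎

### 7.4 Proof of Corollary 1

For $a\sim q$, the variable $Z^{-1/d}\gamma_1(a)$ is at most $b$ and has mean at least one. It is therefore at least $1/2$ with probability at least $1/(2b)$. Let $R$ be the maximum of $\gamma_1$ over $\lceil2b\log(3/\varepsilon)\rceil$ independent draws. With probability at least $1-\varepsilon/3$ we have $1/2\le Z^{-1/d}R\le b$. We argue conditionally on such an $R$.

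Set $\lambda_j=e^{j/d}/(2R)$ for $0\le j\le J=\lceil d\log(2b)\rceil$, and put $z_j=\lambda_jZ^{1/d}$. Then $1/(2b)\le z_0\le1$. The first index $j^*$ with $z_{j^*}\ge1$ therefore satisfies $j^*\le J$ and $z_{j^*}\le e^{1/d}$.

For $j=0,\dots,J$ in turn, run $N=\lceil e(d+1)M\log(3/\varepsilon)\rceil$ independent copies of the chain with parameter $\lambda_j$. Start each at $\emptyset$ and stop it after $T$ steps. Output the first final state of length $d$, or an arbitrary point if there is none.

For $j\le j^*$ we have $\nu(\emptyset)\ge1/(e(d+1)M)$. The chain is lazy, so its distance from $\nu$ after $T$ steps is at most $\nu(\emptyset)^{-1/2}e^{-T\,\mathrm{Gap}}$. By Theorem 3, some $T=O(bMd^2\log(bMd/\varepsilon))$ makes this at most $\varepsilon/(3N(J+1))$. At a total cost of $\varepsilon/3$, we may thus replace all runs with $j\le j^*$ by exact stationary draws.

If any of these draws has length $d$, the first such draw has law $\pi$. At $j=j^*$, each draw has length $d$ with probability at least $1/(e(d+1)M)$. All of them fail with probability at most $\varepsilon/3$. The total error is at most $\varepsilon$, and the cost is $O((J+1)NTd^2)$. ∎

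### 7.5 Proof of Proposition 1

In both parts we fix a density $\pi_0$, choose a random density $f$, and put $\gamma=\max(\pi_0,f)$. Then (A1) holds with $\pi^\circ=(\pi_0+f)/2$, $Z=1$ and $\Delta=2$. Let $E_f=\{f>\pi_0\}$. Suppose that

$$\sup_x\mathbb P(x\in E_f)\le\eta,\qquad\text{and}\qquad\int\min(\pi_0,f)\le\tfrac1{10}\ \text{ for every }f.$$

The second condition gives $\pi(E_f)\ge0.45$. A correct algorithm therefore outputs a point of $E_f$ with probability at least $1/5$.

Now run the algorithm with $\pi_0$ as its oracle. Its $N$ queries and its output are independent of $f$, so they all avoid $E_f$ with probability at least $1-(N+1)\eta$. On that event the run with oracle $\gamma$ is identical. Hence $(N+1)\eta\ge1/5$.

(a) Let $q$ be uniform on $\{\pm1\}$ and let $\pi_0=1$. Divide the sites into $n$ equal intervals, and give interval $l$ an independent uniform sign $\xi_l$. Let $f(x)=\prod_i(1+\xi_{l(i)}x_i/2)$, where $l(i)$ is the interval containing $i$. This satisfies Assumption A′ with $V=n\log3$.

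Let $\bar x_l\in[-1,1]$ be the mean of $x$ on interval $l$. Then $f(x)>1$ exactly when $\sum_l\xi_l\bar x_l>n\log(4/3)/\log3$. By Hoeffding's inequality we may take $\eta=e^{-n/30}$. Finally, $\int\min(1,f)\le\int\sqrt f\le0.966^d\le1/10$.

(b) Let $q$ be uniform on $Q$ letters. Let $f$ be the density of $\theta^{\otimes d}$, with $\theta$ uniform on the probability simplex, and let $\pi_0=\mathbb Ef$. The family of all i.i.d. laws on $Q$ letters satisfies (A3) with $K=\Theta(d^{(Q-1)/2})$ (Shtarkov 1987).

Both $f$ and $\pi_0$ are constant on strings with a given empirical measure $L$. Under $\pi_0$ all values of $L$ are equally likely, so each has probability at least $(d+1)^{1-Q}$. Under $f$, the value $L$ has probability at most $e^{-d\,\mathrm{KL}(L\|\theta)}$. So $x\in E_f$ implies

$$\mathrm{KL}(L_x\|\theta)\le(Q-1)\log(d+1)/d.$$

By Pinsker's inequality we may take $\eta=O((\log d/d)^{(Q-1)/2})=K^{-1+o(1)}$.

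The event $\|L_x-\theta\|_\infty\le d^{-1/3}$ has probability tending to one under $f$ and to zero under $\pi_0$, uniformly in $\theta$. This gives the second condition for large $d$. ∎

### 7.6 Proof of Theorem 4

Constants in $O(\cdot)$ depend only on $p$ and $\kappa$. We write $\mu\psi$ for $\int\psi\,d\mu$, and $\|\mu'-\mu\|$ for the total variation norm. Note that $|\Phi|\le\kappa$ and $|\Phi^*|\le\kappa$.

Define $v(\mu)=\mu^{\otimes p}\varphi$, $\varphi_\mu(a)=\mu^{\otimes(p-1)}\varphi(a,\cdot)$, and

$$h_\mu(a)=p\,\langle\nabla G(v(\mu)),\varphi_\mu(a)\rangle,\qquad R(\mu';\mu)=\Phi(\mu')-\Phi(\mu)-(\mu'-\mu)h_\mu .$$

The function $h_\mu$ is bounded, and it is Lipschitz in $\mu$ in the supremum norm.

Split $v(\mu')-v(\mu)=v_1+v_2$, where $v_1=p(\mu'-\mu)\varphi_\mu$ is the linear part. Then $v_2=O(\|\mu'-\mu\|^2)$. Since $\nabla G$ is $\kappa$-Lipschitz,

$$\big|R(\mu';\mu)-\langle\nabla G(v(\mu)),v_2\rangle\big|\le\tfrac\kappa2\,\|v(\mu')-v(\mu)\|^2.\tag{10}$$

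As $v_2$ is bounded, it follows that

$$R(\mu';\mu)=O\big(\|v_1\|^2+\|v_2\|\big)=O\big(\|\mu'-\mu\|^2\big).\tag{11}$$

For $x\in\mathcal X^m$ with $m\ge1$ and $L=L_x$, we have $L_{xa}=L+(\delta_a-L)/(m+1)$. So (11) gives

$$H(xa)-H(x)=\Phi(L)+h_L(a)-Lh_L+O(1/m).\tag{12}$$

**Proof of (a).** Let $x$ consist of $m$ independent draws from $\mu$. Counting index tuples with a repetition gives $\mathbb E\,v(L_x)=v(\mu)+O(1/m)$ and $\mathbb E\|v(L_x)-v(\mu)\|^2=O(1/m)$. Hence $\mathbb E\,\Phi(L_x)\ge\Phi(\mu)-O(1/m)$. The Gibbs variational inequality then gives

$$\log\int_{\mathcal X^m}e^H\ge m\big(\Phi(\mu)-\mathrm{KL}(\mu\|q)\big)-O(1).$$

Optimising over $\mu$ proves the lower bound.

For the upper bound we add one particle at a time, as in the cavity method. Put

$$\chi(x)=\log\int e^{H(xa)-H(x)}q(da).$$

Let $X$ have density proportional to $e^H$ on $\mathcal X^{m+1}$. Then $\mathbb E\,e^{-\chi(X_{1:m})}=e^{-\Phi^*}\zeta_m/\zeta_{m+1}$. By Jensen's inequality,

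$$\log(\zeta_{m+1}/\zeta_m)\le\mathbb E\,\chi(X_{1:m})-\Phi^*.\tag{13}$$

Let $\tilde\mu$ be the probability measure proportional to $e^{h_\mu}q$. It satisfies $\log q(e^{h_\mu})=\tilde\mu h_\mu-\mathrm{KL}(\tilde\mu\|q)$. With $L=L_x$, equation (12) now gives

$$\chi(x)=\Phi(\tilde L)-\mathrm{KL}(\tilde L\|q)-R(\tilde L;L)+O(1/m)\le\Phi^*-R(\tilde L;L)+O(1/m).$$

By (10), $-R(\tilde L;L)\le L^{\otimes2p}\Psi_L$, where

$$\begin{aligned}\Psi_\mu(a_{1:2p})={}&\tfrac\kappa2\big\langle\varphi(a_{1:p})-v(\tilde\mu),\ \varphi(a_{p+1:2p})-v(\tilde\mu)\big\rangle\\&-\big\langle\nabla G(v(\mu)),\ v(\tilde\mu)+(p-1)\varphi(a_{1:p})-p\,\tilde\mu\varphi(\cdot,a_{2:p})\big\rangle .\end{aligned}$$

This kernel is bounded, it is Lipschitz in $\mu$ in the supremum norm, and it satisfies $\tilde\mu^{\otimes2p}\Psi_\mu=0$.

Assume $m\ge4p$. Let $L$ and $L'$ be the empirical measures of $X_{1:m}$ and $X_{2p+1:m+1}$, so that $\|L-L'\|=O(1/m)$. By exchangeability,

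$$\mathbb E\,L^{\otimes2p}\Psi_L=\mathbb E\,\Psi_L(X_{1:2p})+O(1/m)=\mathbb E\,\Psi_{L'}(X_{1:2p})+O(1/m).$$

Expand $H(X)$ about $L'$ using (11). Given $X_{2p+1:m+1}$, the conditional density of $X_{1:2p}$ is proportional to $\exp\{\sum_{i\le2p}h_{L'}(a_i)+O(1/m)\}$. Its law is therefore within $O(1/m)$ of $(\widetilde{L'})^{\otimes2p}$, under which $\Psi_{L'}$ has mean zero.

So the right side of (13) is at most $O(1/m)$. Summing over $m$, and using $\log\zeta_m=O(1)$ for $m\le4p$, proves (a). ∎

For convex $\Phi$ we have $H(yy')\le H(y)+H(y')$. This is the classical subadditivity of mean-field ferromagnets (cf. Guerra and Toninelli 2002). For general $\Phi$ it can fail by an amount proportional to the length. We show that it nearly holds for most orderings of *every* configuration.

**Lemma 2.** *There is $\Lambda=O(\sqrt{\log d})$ with the following property. For every $x\in\mathcal X^m$ with $1\le m\le d$, a uniformly random rearrangement $\xi$ of $x$ satisfies*

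$$H(\xi)\le H(\xi_{1:k})+H(\xi_{k+1:m})+\Lambda\qquad\text{for all }0\le k\le m\tag{14}$$

*with probability at least $1/2$.*

*Proof.* Let $\mu=L_x$, and let $L_k$ and $L'_k$ be the empirical measures of $\xi_{1:k}$ and $\xi_{k+1:m}$. Since $kL_k+(m-k)L_k'=m\mu$, the linear terms cancel and

$$H(\xi)-H(\xi_{1:k})-H(\xi_{k+1:m})=-kR(L_k;\mu)-(m-k)R(L_k';\mu).$$

The reversal of $\xi$ has the same law as $\xi$. By Markov's inequality, it is therefore enough to prove that $\mathbb E\max_k k^2R(L_k;\mu)^2=O(\log2m)$.

For $\mu'=L_k$, both $v_2$ and $\|v_1\|^2$ have the form $L_k^{\otimes n}\psi$, with respective kernels

$$\varphi(a_{1:p})-v(\mu)-\sum_{i=1}^p\big(\varphi_\mu(a_i)-v(\mu)\big)\quad\text{and}\quad p^2\big\langle\varphi_\mu(a_1)-v(\mu),\varphi_\mu(a_2)-v(\mu)\big\rangle .$$

Each kernel $\psi$ is bounded and symmetric, and satisfies $\mu^{\otimes(n-1)}\psi(a,\cdot)=0$ for all $a$. By (11), it suffices to show for such kernels that

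$$\mathbb E\max_{1\le k\le m}k^2\,\|L_k^{\otimes n}\psi\|^2=O(\log2m).\tag{15}$$

The terms with $k<2n$ are bounded. For $k\ge2n$, let $W_k$ be the average of $\psi(\xi_I)$ over the $n$-element subsets $I$ of $\{1,\dots,k\}$. Then $L_k^{\otimes n}\psi=W_k+O(1/k)$. The quantity $\mathbb E\|W_k\|^2$ is the average of $\mathbb E\langle\psi(\xi_I),\psi(\xi_J)\rangle$ over pairs $(I,J)$, which fall into three classes.

- Pairs with $|I\cap J|\ge2$ form a fraction $O(k^{-2})$ of all pairs.
- Pairs with $|I\cap J|=1$ form a fraction $O(1/k)$. Their expectation would vanish under sampling with replacement, so it is $O(1/m)$.
- For disjoint pairs, the expectation is the average of $\langle\psi(x_{i_1},\dots,x_{i_n}),\psi(x_{i_{n+1}},\dots,x_{i_{2n}})\rangle$ over tuples of distinct indices. Outside a set of $O(m^{2n-2})$ tuples, the indicator of distinctness equals $1-\sum_{l<l'}\mathbf 1\{i_l=i_{l'}\}$. The sum over all tuples vanishes, and so does the sum over tuples with $i_l=i_{l'}$, because $\mu^{\otimes(n-1)}\psi(a,\cdot)=0$. So this expectation is $O(m^{-2})$.

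Hence $\mathbb E\|W_k\|^2=O(k^{-2})$.

The sequence $W_m,W_{m-1},\dots$ is a martingale, since each step deletes a uniformly chosen particle. Doob's inequality therefore gives $\mathbb E\max_{k_0\le k<2k_0}k^2\|W_k\|^2=O(1)$ for each $k_0\ge2n$. Summing over the $O(\log2m)$ dyadic ranges proves (15). ∎

**Proof of (b).** Put $z=\lambda e^{\Phi^*}$ and rescale the ladder to $\gamma_m=e^{H-m\Phi^*}$, so that $\int\gamma_m=\zeta_m$. Functions of unordered collections are symmetric functions of strings. Since each $\gamma_m$ is symmetric, the chain is reversible and its Dirichlet form on these functions is (9). By (12), the first hypothesis of Lemma 1 holds with $b=O(1)$.

Let $\hat\gamma_m=2\gamma_m$ on strings satisfying (14), and let $\hat\gamma_m=0$ elsewhere. Averaging over rearrangements and applying Lemma 2 gives, for every symmetric $F$,

$$\int\gamma_m(F-F(\emptyset))^2\le\int\hat\gamma_m(F-F(\emptyset))^2.$$

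By (14), $\hat\gamma_m(yy')\le2e^\Lambda\gamma_k(y)\gamma_{m-k}(y')$ for $y\in\mathcal X^k$. So Lemma 1 applies with $M=2e^\Lambda\zeta$, which gives the lower bound on the gap. For convex $\Phi$ we may take $\Lambda=0$.

At $z=1$, part (a) shows that each level has probability at least $1/(A(d+1)\zeta)$. The test function of Section 7.3 then gives the upper bound, after enlarging $A$. ∎

**Proof of (c).** Use the scan of Section 7.4 with $\lambda_j=e^{-\kappa+j/d}$ for $0\le j\le\lceil2\kappa d\rceil$. Since $|\Phi^*|\le\kappa$, the scan starts with $z\le1$ and reaches a value $z\in[1,e^{1/d}]$.

Up to that value, the gap and $\nu(\emptyset)$ are at least $d^{-O(1)}$, by (a) and (b). At that value, level $d$ also has probability at least $d^{-O(1)}$. The argument of Section 7.4 therefore applies with $N$ and $T$ both of size $d^{O(1)}\log(1/\varepsilon)$. Listing the output particles in a uniformly random order gives the required draw. ∎
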